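# A SHORT PROOF FOR DIFFERENTIALLY PRIVATE PACKING AND COVERING SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the recent theorem that packing and covering semidefinite programs (SDPs) can be solved privately in polynomial time, with a number of violated constraints that grows as the square root of the dimension. The proof rests on two simplifications of the algorithm. Each constraint receives its own logistic weight, so no projection is needed and the sensitivity bound is immediate. The private power iteration runs on four columns instead of one, so a single supermartingale gives a gap-independent guarantee with high probability, without restarts or private selection.

## 1 INTRODUCTION

Given positive semidefinite $d\times d$ matrices $A_i$, the covering SDP is

$$\min_{X\succeq 0}\{\mathrm{Tr}(X):\langle A_i,X\rangle\ge 1\text{ for all } i\},\tag{1}$$

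and the packing SDP is

$$\max_{X\succeq 0}\{\mathrm{Tr}(X):\langle A_i,X\rangle\le 1\text{ for all } i\}.\tag{2}$$

In the constraint-private model of Hsu et al. (2014), each $A_i$ is the record of one individual. A private solver must then be allowed to violate some constraints, and the aim is to violate few of them. Song et al. (2025) gave an exponential-time solver for (1), with a bound linear in $d$. Anonymous (2026) obtained polynomial time for both problems and reduced the dependence to $\sqrt d$. We give a simpler proof of their main result, in the following explicit form.

**Theorem 1.1.** *Fix public parameters $0<\epsilon\le1$, $0<\delta\le e^{-1}$, $0<\alpha,\beta<1$, $\Lambda_{\max},V>0$, and a public bound $N\ge2$ on the number of constraints. Put*

$$W=\Lambda_{\max}V+2,\qquad T=\left\lceil 40W\log(eN)/\alpha^2\right\rceil .$$

*There is a polynomial-time algorithm, $(\epsilon,\delta)$-differentially private on all inputs with $0\preceq A_i\preceq\Lambda_{\max}I$, with the following guarantee. Suppose that the optimum $\mathsf{OPT}$ of (1) or (2) is attained and that*

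$$\left(1-\frac{\alpha}{20}\right)\mathsf{OPT}\le V\le\left(1+\frac{\alpha}{20}\right)\mathsf{OPT}.\tag{3}$$

*Then the output $X\succeq0$ has $\mathrm{Tr}(X)=V\in[(1-\alpha)\mathsf{OPT},(1+\alpha)\mathsf{OPT}]$. With probability at least $1-\beta$, all but at most $s$ constraints satisfy $\langle A_i,X\rangle\ge1-\alpha$ (covering) or $\langle A_i,X\rangle\le1+\alpha$ (packing), where*

$$s=\min\left\{N,\ 1+\frac{48W\sqrt{dT\log(1/\delta)}}{\alpha\epsilon}\log\frac{3dT}{\beta}\right\}\le\min\left\{N,\ \widetilde O\!\left(\frac{\sqrt d\,(\Lambda_{\max}V)^{3/2}\sqrt{\log N}}{\alpha^2\epsilon}\right)\right\}.\tag{4}$$

*Remark* 1.1. Anonymous (2026) phrase the theorem in terms of their own solver and oracle. We prove the same guarantees under the same hypotheses for simplified versions of these algorithms, and we do not reanalyze the originals. Up to a constant, the logarithmic factors in (4) are no larger than theirs. Our algorithm uses $O(TNd^2)$ arithmetic operations, which on dense inputs is already the cost of forming the weighted sums in their solver.

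**Comparison with prior work Anonymous (2026).** Their outer loop needs a smoothness inequality for the truncated softmax and a stability lemma derived from KKT conditions. Their oracle analysis combines anti-concentration at initialization, a stopping time, two inequalities of Doob, and two further tail bounds to reach success probability $1/4$. Restarts and the exponential mechanism then raise this probability, and privacy is composed at two levels. None of these steps appears below. Our proof consists of two one-step potential inequalities and a Gaussian integral. The only non-elementary result we quote is the composition bound for the Gaussian mechanism.

### 1.1 Our technique

We keep the plan of Anonymous (2026): a Multiplicative Weights Update (MWU) loop calls a spectral oracle, which is a shifted power iteration with Gaussian noise.

Dense MWU normalizes the weights and caps them. This couples the constraints, so one has to prove that a new constraint does not move the other weights much. We instead give a constraint of weight $w$ the coefficient $w/(1+w)$ and never normalize. A new constraint then adds exactly one bounded term to the input of the oracle. The coefficient is chosen so that the potential $\sum_i\log(1+w_i)$ is controlled by concavity alone.

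The difficulty in the noisy power iteration is that the noise can cancel the component of the iterate along the top eigenvector. We remove this difficulty by iterating a $d\times4$ matrix, normalized in Frobenius norm. The component is now a vector $z\in\mathbb R^4$, and in four dimensions Gaussian noise $g$ satisfies

$$\mathbb E\,\|z+g\|_2^{-2}\le\|z\|_2^{-2},$$

however small $z$ is. In this sense the noise never hurts the component, and there is no bad event to exclude. The iteration yields a matrix of trace one rather than a unit vector, which is all that an SDP solver needs.

### 1.2 Related Work

**Private linear and semidefinite programming.** Hsu et al. (2014) introduced private solvers based on dense MWU, in the framework of Plotkin et al. (1995). Ene et al. (2026) used positivity to reduce the number of rounds for private packing and covering LPs. We use positivity for the same purpose. Chu & Zhang (2026) give a rescaling algorithm for symmetric cones. For SDPs their bound is logarithmic in the scale but of order $d^3$ in the dimension, so it is incomparable with (4).

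**Bounded weights.** The linear update and its second-order analysis are standard (Cesa-Bianchi et al., 2007; Arora et al., 2012). Logistic weights and their potential come from boosting (Collins et al., 2002), as does the idea of bounding each weight separately (Domingo & Watanabe, 2000; Servedio, 2003). Nock & Henecka (2020) use bounded unnormalized weights in work on private boosting.

**Noisy power methods.** Hardt & Price (2014) analyze a noisy block iteration under an eigengap by tracking the tangent of a principal angle. The analysis closest to ours is the gap-independent one of Ene & Nguyen (2026, Theorem 8). They bound the average error of the single-vector iteration using the logarithm of its squared correlation with the top eigenvector. Their proof uses a stopping time and the Paley–Zygmund and Doob inequalities, and it gives probability $1/16$ under a small-noise condition. Our potential is an exponential of theirs, and we bound the norm of the next iterate as they and Anonymous (2026) do. Gu et al. (2026) give gap-independent bounds for Oja's algorithm, reaching high probability by aggregating independent runs.

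The four-dimensional inequality is classical. It expresses the superharmonicity of the Newtonian kernel, familiar in statistics from Stein (1981). Tropp (2021) shows how a few extra starting columns improve the moment bounds for noiseless Krylov methods. Here the extra columns absorb the noise at every step.

## 2 PRELIMINARIES

**Notation.** Logarithms are natural. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{Tr}(AB)$ for symmetric $A,B$. A *density matrix* is a matrix $Z\succeq0$ of trace one. For symmetric $M$, it satisfies $\lambda_{\min}(M)\le\langle M,Z\rangle\le\lambda_{\max}(M)$. Sums over $i$ range over the constraints of the input. Running time counts real arithmetic operations and Gaussian samples.

**Differential Privacy.** Inputs are neighbors if they differ by the insertion or deletion of one constraint. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(\mathcal A)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal A')\in E]+\delta$ for all neighbors $\mathcal A,\mathcal A'$ and events $E$.

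**Theorem 2.1** (Gaussian composition; Bun & Steinke, 2016). *Let $0<\epsilon\le1$ and $0<\delta\le e^{-1}$. Consider $m$ adaptive vector queries. Suppose that, for any fixed earlier answers, each query changes by at most $1$ in Euclidean norm between neighbors. Answering them with independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma=2\sqrt{m\log(1/\delta)}/\epsilon$, is $(\epsilon,\delta)$-DP.*

In their terminology, the answers are $\rho$-zCDP with $\rho=m/(2\sigma^2)$, and therefore $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. The first parameter is at most $\epsilon/8+\epsilon/\sqrt2\le\epsilon$.

## 3 LOGISTIC MWU WITH AN ADDITIVE SPECTRAL ORACLE

This section reduces both SDPs to one spectral problem. The reduction is deterministic.

**Definition 3.1** (Spectral Oracle). A spectral oracle maps a symmetric matrix $M$ to a density matrix $Z$. The *error* of the call is $\lambda_{\max}(M)-\langle M,Z\rangle$.

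Let $b=+1$ for covering and $b=-1$ for packing, and define

$$C_i=\frac1W\left(b\,(VA_i-I)+\frac{\alpha}{20}I\right).\tag{5}$$

The choice of $W$ gives $\|C_i\|_2\le1$. In particular, all weights in Algorithm 1 stay positive. We call constraint $i$ *violated* by $X$ if $b(1-\langle A_i,X\rangle)>\alpha$.

> **Algorithm 1** Logistic MWU
>
> 1. **Input:** the matrices $C_i$ of (5) and a spectral oracle $\mathcal O$.
> 2. Set $\eta=\alpha/10$ and $w_{0,i}=1/N$ for all $i$.
> 3. **for** $t=0,\dots,T-1$:
>    - $M_t=\sum_i\dfrac{w_{t,i}}{1+w_{t,i}}\,C_i$ and $Z_t=\mathcal O(M_t)$.
>    - $w_{t+1,i}=w_{t,i}\,(1-\eta\langle C_i,Z_t\rangle)$ for all $i$.
> 4. **Output** $X=\frac VT\sum_{t<T}Z_t$.

**Theorem 3.1.** *Suppose that the optimum is attained, that (3) holds, and that every oracle call has error at most $q$. Then $X$ violates at most $1+4Wq/\alpha$ constraints.*

*Proof.* Let $X^*$ be optimal, and consider the density matrix $Z^*=X^*/\mathsf{OPT}$. By feasibility and (3),

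$$W\langle C_i,Z^*\rangle\ge b\left(\frac{V}{\mathsf{OPT}}-1\right)+\frac\alpha{20}\ge0 .$$

Hence $\lambda_{\max}(M_t)\ge\langle M_t,Z^*\rangle\ge0$, and so $\langle M_t,Z_t\rangle\ge-q$. Let $\Phi_t=\sum_i\log(1+w_{t,i})$. Concavity of the logarithm gives

$$\Phi_{t+1}-\Phi_t\le\sum_i\frac{w_{t+1,i}-w_{t,i}}{1+w_{t,i}}=-\eta\langle M_t,Z_t\rangle\le\eta q.$$

Since $\Phi_0\le1$, we obtain $\Phi_T\le1+\eta Tq$.

Now fix a violated constraint $i$. Write $\gamma=b(1-\langle A_i,X\rangle)>\alpha$ and $c_t=\langle C_i,Z_t\rangle\in[-1,1]$. From (5) and $\langle A_i,Z_t\rangle\ge0$,

$$-\frac WT\sum_{t<T}c_t=\gamma-\frac\alpha{20},\qquad \frac WT\sum_{t<T}c_t^2\le\frac WT\sum_{t<T}|c_t|\le\langle A_i,X\rangle+2\le\gamma+3.$$

Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get

$$\log(Nw_{T,i})\ge\frac{\eta T}{W}\left((1-\eta)\gamma-\frac\alpha{20}-3\eta\right)\ge\frac{\eta T}{W}\cdot\frac\alpha2 .$$

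Put $h=\eta T\alpha/(4W)$. The choice of $T$ gives $h\ge1+\log N$, so $\log w_{T,i}\ge2h-\log N\ge h$. Thus each violated constraint contributes at least $h$ to $\Phi_T$, and the other terms are positive. The number of violated constraints is therefore at most $(1+\eta Tq)/h\le1+4Wq/\alpha$. □

## 4 PRIVATE ORACLES VIA A FOUR-COLUMN POWER ITERATION

### 4.1 Problem definition and privacy model

The oracle must handle matrices whose size and sensitivity are bounded in spectral norm.

**Lemma 4.1.** *In Algorithm 1, $\|M_t\|_2\le N$. For fixed $Z_0,\dots,Z_{t-1}$, the matrices $M_t,M_t'$ formed on neighboring inputs satisfy $\|M_t-M_t'\|_2\le1$.*

*Proof.* Each summand of $M_t$ has norm at most $1$. Once $Z_0,\dots,Z_{t-1}$ are fixed, the $i$-th summand depends only on $A_i$. □

### 4.2 Algorithm

Below, $G_0,\dots,G_K$ are independent $d\times4$ matrices with i.i.d. $\mathcal N(0,1)$ entries, drawn afresh in each call. The four columns of an iterate share one normalization and are not orthogonalized.

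> **Algorithm 2** Four-Column Private Power Iteration
>
> 1. **Input:** a symmetric matrix $M$, an integer $K\ge1$, and $L,\sigma>0$.
> 2. Set $B=2LI+M$ and $Y_0=G_0$.
> 3. **for** $k=0,\dots,K-1$:
>    - $U_k=Y_k/\|Y_k\|_F$.
>    - $Y_{k+1}=BU_k+\sigma G_{k+1}$.
> 4. **Output** the density matrix $Z=\frac1K\sum_{k<K}U_kU_k^\top$.

### 4.3 Analysis

We first prove the classical Gaussian estimate.

**Lemma 4.2.** *Let $g\sim\mathcal N(0,I_4)$. Then $\mathbb E\|g\|_2^{-2}=1/2$, and $\mathbb E\|z+\sigma g\|_2^{-2}\le\|z\|_2^{-2}$ for all nonzero $z\in\mathbb R^4$ and all $\sigma>0$.*

*Proof.* By scaling, take $\sigma=1$. Write $1/r=\int_0^\infty e^{-tr}\,dt$, evaluate the Gaussian expectation, and substitute $u=t/(1+2t)$:

$$\mathbb E\|z+g\|_2^{-2}=\int_0^\infty\exp\left(-\frac{t\|z\|_2^2}{1+2t}\right)\frac{dt}{(1+2t)^2}=\int_0^{1/2}e^{-u\|z\|_2^2}\,du.$$

The last integral equals $1/2$ at $z=0$ and is at most $\|z\|_2^{-2}$ otherwise. □

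**Theorem 4.1.** *Let $\|M\|_2\le L$ and $0<\beta_0<1$. With probability at least $1-\beta_0$, the output of Algorithm 2 satisfies*

$$\lambda_{\max}(M)-\langle M,Z\rangle\le\frac{4d\sigma^2}{L}+\frac{3L}{K}\log\frac{2d}{\beta_0^2}.$$

*Proof.* Let $\mu=\lambda_{\max}(B)\in[L,3L]$, with unit eigenvector $v$, and put $\nu=4d\sigma^2/L$. Define

$$\ell_k=\mu-\langle B,U_kU_k^\top\rangle,\qquad \psi_k=\frac{\|Y_k\|_F}{\|Y_k^\top v\|_2}\ge1.$$

The denominator is nonzero almost surely, and the error of $Z$ is $\frac1K\sum_{k<K}\ell_k$. Let $\mathbb E_k$ denote expectation given $Y_0,\dots,Y_k$.

Since $0\preceq B\preceq\mu I$, we have $B^2\preceq\mu B$. Therefore

$$\mathbb E_k\|Y_{k+1}\|_F^2=\langle B^2,U_kU_k^\top\rangle+4d\sigma^2\le\mu(\mu-\ell_k+\nu)\le\mu^2e^{-(\ell_k-\nu)/\mu}.$$

Also $Y_{k+1}^\top v=\mu U_k^\top v+\sigma G_{k+1}^\top v$, where $G_{k+1}^\top v\sim\mathcal N(0,I_4)$ and $\|U_k^\top v\|_2=1/\psi_k$. By Lemma 4.2,

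$$\mathbb E_k\|Y_{k+1}^\top v\|_2^{-2}\le\psi_k^2/\mu^2 .$$

The Cauchy–Schwarz inequality combines these two bounds into

$$\mathbb E_k\,\psi_{k+1}\le\psi_k\,e^{-(\ell_k-\nu)/(2\mu)}.$$

In other words, $\psi_k\exp\big(\sum_{j<k}(\ell_j-\nu)/(2\mu)\big)$ is a supermartingale. At the start, Cauchy–Schwarz and Lemma 4.2 give $\mathbb E\psi_0\le\sqrt{4d\cdot\frac12}$. Since $\psi_K\ge1$, it follows that

$$\mathbb E\exp\left(\frac1{2\mu}\sum_{k<K}(\ell_k-\nu)\right)\le\sqrt{2d}.$$

By Markov's inequality, $\sum_{k<K}(\ell_k-\nu)\le\mu\log(2d/\beta_0^2)$ with probability at least $1-\beta_0$. Divide by $K$ and use $\mu\le3L$. □

## 5 PROOF OF THEOREM 1.1

*Proof.* If $T>N^2$, then $s=N$ in (4), and the fixed output $VI/d$ suffices. Otherwise, run Algorithm 1 with Algorithm 2 as its oracle, using

$$\kappa=\frac{2\sqrt{dT\log(1/\delta)}}{\epsilon},\qquad K=N,\qquad L=\kappa N,\qquad\sigma=\kappa\sqrt{N/d}.$$

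This takes $O(TNd^2)\le O(N^3d^2)$ operations. The output is $V$ times a density matrix, so $X\succeq0$ and $\mathrm{Tr}(X)=V$.

**Privacy.** Fix the starting matrices $Y_0$ of all calls, which are independent of the input. The output is a function of the $TK$ noisy answers $BU_k+\sigma G_{k+1}$. At step $k$ of call $t$, the earlier answers determine $U_k$ and $Z_0,\dots,Z_{t-1}$. By Lemma 4.1, the query $BU_k$ changes between neighbors by

$$\|(M_t-M_t')U_k\|_F\le\|M_t-M_t'\|_2\,\|U_k\|_F\le1.$$

Since $\sigma=2\sqrt{TK\log(1/\delta)}/\epsilon$, Theorem 2.1 shows that the algorithm is $(\epsilon,\delta)$-DP. This argument uses neither feasibility nor (3).

**Utility.** We have $\|M_t\|_2\le N\le L$. Apply Theorem 4.1 to each call, conditionally on the earlier calls, with $\beta_0=\beta/T$. By a union bound, with probability at least $1-\beta$ every call has error at most

$$4\kappa+3\kappa\log\frac{2dT^2}{\beta^2}\le6\kappa\log\frac{3dT}{\beta}.$$

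Theorem 3.1 now gives the explicit bound in (4).

It remains to express this bound in terms of $\Lambda_{\max}V$. For covering, any constraint gives $1\le\langle A_i,X^*\rangle\le\Lambda_{\max}\mathsf{OPT}$. For packing, $I/(d\Lambda_{\max})$ is feasible, so again $\Lambda_{\max}\mathsf{OPT}\ge1$. By (3), $\Lambda_{\max}V\ge19/20$. Hence $W\le4\Lambda_{\max}V$ and $T=O(\Lambda_{\max}V\log N/\alpha^2)$, which yields the second bound in (4). □
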